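# Optimal Rates for Global Tracking of a Randomly Drifting Nonconvex Cost Using Noisy Gradient Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking the global minimum of a smooth, possibly nonconvex cost on a cube. The cost depends linearly, through a nondegenerate feature map, on latent parameters with stationary linear Gaussian dynamics sampled with period $h$. At each step the algorithm chooses one point, pays the cost there, and sees only a noisy gradient. We give an algorithm that knows neither the features nor the dynamics and has average excess cost $O(h^{2/5})$. The exponent is the same in every dimension, although the constant is not. Under nondegenerate noise, this rate is optimal even with a known model whenever the cost family has a *hidden tie*: two nondegenerate global minimizers whose gradients and depth difference can be perturbed independently. For the family of all polynomials of degree at most $d$, the optimal rate is $\Theta(h^{1/2})$ if $d\le2$ and $\Theta(h^{2/5})$ if $d\ge3$. The upper bound extends to nonparametric smooth costs with a Gaussian linear term.

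## I. Introduction

A gradient shows in which direction a cost decreases, but not which of two distant wells is deeper. When a nonconvex cost changes over time, its wells exchange order and its global minimizer jumps. An algorithm that sees only gradients may have to query the barrier between two wells to detect the exchange. Such queries are expensive, and their information expires as the cost drifts.

This difficulty arises in the model of Tripathi, Pasqualetti and Raissi [1], where the cost is $g(x)^\top\theta(t)$ and $\theta(t)$ follows unknown linear Gaussian dynamics. Their analysis keeps $\theta(t)$ in a region of strong convexity, and they note that a Gaussian parameter cannot stay there surely. We remove convexity, charge the algorithm for every query, and ask how closely the global minimum can be followed and whether knowing the model improves the rate.

**Related work.** For convex costs, tracking from noisy gradients is studied in [2], [3]. Models of the time variation are used in [4], [5] and learned from data in [1], [6]. For nonconvex costs, [7] tracks a KKT trajectory, and [8] gives conditions under which time variation carries a local method to a dominant global trajectory. Global tracking from function values is studied as a bandit problem. For a squared-exponential Gaussian process with drift rate $h$, [9] and [10] give average regret bounds $\Omega(h)$ and $\tilde O(h^{1/4})$, respectively.

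The closest work on our oracle is that of Kirschner, Lattimore and Krause [11], who treat gradient observations of a fixed cost as linear partial monitoring. For finite games they separate regret $\tilde\Theta(T^{1/2})$ from $\tilde\Theta(T^{2/3})$ by local observability, and Definitions 1 and 2 below adapt that distinction. The idea that rare near-ties govern steady-state regret appears in Slivkins and Upfal [12]. We are not aware of earlier matching rates for global tracking from gradients alone.

Our elimination scheme follows the zooming idea of [13]. Lemma 2(a) is a continuous relative of isolation lemmas [14], proved with Minty's parametrization [15]. Lemma 2(b) is close to the stability estimate for linearly perturbed minimizers in [16].

**Contributions.** First, we give a model-free algorithm with average excess cost $O(h^{2/5})$ for smooth nondegenerate features and diffusive stationary parameters (Theorem 1). Second, under nondegenerate noise, we prove a matching lower bound for every feature map with a hidden tie, even when the model is known (Theorem 4). Third, under the same noise condition, we show that the optimal rate is $\Theta(h^{1/2})$ for known features whose cost differences are controlled by endpoint gradients (Theorems 2 and 3). Together these determine the rate for polynomials of every degree (Corollary 1). No bound has logarithmic factors.

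**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $|\cdot|_\infty$ is the maximum norm. Diameters are taken in $|\cdot|_\infty$. A set is $r$-separated if its points have pairwise $|\cdot|_\infty$-distance at least $r$, and $M_r(S)$ is the largest size of an $r$-separated subset of $S$. The sub-Gaussian norm is $\|Y\|_{\rm sg}=\inf\{b>0:\mathbb E e^{Y^2/b^2}\le2\}$. Positive constants $c$ and $L$ may change between lines, and $a\lesssim b$ means $a\le Lb$. Constants may depend on the dimensions, on $g$ and on the bound $B$ below, but never on $h$ or $T$.

## II. Problem formulation

On $X=[0,1]^n$, consider the costs
$$f_t(x)=f(x,\theta(t))=g(x)^\top\theta(t),\tag{1}$$
where $\theta(t)\in\mathbb R^p$ obeys
$$\theta(t+1)=\bar\theta+A(\theta(t)-\bar\theta)+w_p(t),\qquad w_p(t)\sim\mathcal N(0,Q).\tag{2}$$
At time $t$, a possibly randomized algorithm chooses $x(t)\in X$ from its past measurements and receives
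$$y(t)=\nabla f_t(x(t))+w_m(t),\qquad w_m(t)\sim\mathcal N(0,R).\tag{3}$$
The noise terms and $\theta(0)$ are mutually independent. We write $C(x)=\partial g^\top/\partial x\in\mathbb R^{n\times p}$, so that $\nabla f_t(x)=C(x)\theta(t)$. Performance is the average excess cost
$$J_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Delta_t(x(t)),\qquad \Delta_t(x)=f_t(x)-\min_X f_t .$$

**Definition 1 (Hidden tie).** A vector $\theta^\circ\in\mathbb R^p$ is a hidden tie of $g$ if:

1. $f(\cdot,\theta^\circ)$ has exactly two minimizers $a^\circ,b^\circ$ on $X$;
2. each of them either has a positive definite Hessian, or is a vertex of $X$ at which no partial derivative vanishes;
3. the matrix $[\,C(a^\circ)^\top\ \ C(b^\circ)^\top\ \ g(a^\circ)-g(b^\circ)\,]$ has rank $2n+1$.

**Definition 2 (Transparent features).** The map $g$ is transparent if, for all $x,x'\in X$ and $v\in\mathbb R^p$,
$$|(g(x)-g(x'))^\top v|\lesssim\|x-x'\|\,\big(\|C(x)v\|+\|C(x')v\|\big).\tag{4}$$

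Fix $B\ge1$ and $h\in(0,1]$. We use the following assumptions.

- **(A1)** The map $g$ is twice continuously differentiable near $X$ and injective on $X$, and $C(x)$ has rank $n$ on $X$.
- **(A2)** The matrix $A$ is Schur stable and $\theta(t)$ is stationary with covariance $\Sigma$. Moreover, $\|A-I\|\le Bh$, $Q\preceq BhI$, $B^{-1}I\preceq\Sigma\preceq BI$, $\|\bar\theta\|\le B$ and $R\preceq BI$.
- **(A3)** $Q\succeq B^{-1}hI$ and $R\succeq B^{-1}I$.

A smooth $g$ satisfies (A1) whenever it includes the coordinates of $x$. By compactness, (A1) implies $\|x-x'\|\lesssim\|g(x)-g(x')\|$. Assumption (A2) describes, for example, a stable and controllable Ornstein–Uhlenbeck process sampled with period $h$. Assumption (A3) is needed only for the lower bounds.

## III. Estimation of cost differences and the global minimum

The algorithm keeps regions of near-optimal points on nested time windows. Within each region it estimates cost differences and discards poor points. We first bound the size of near-optimal sets, then analyze the elimination, and finally specify the estimators.

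### A. Size of the near-optimal set

The upper bound uses only the following property of the costs. Fix $H\in(0,1]$. For an interval $I$ of $|I|$ integers, let $V_I$ be the least number such that, for all $s,s'\in I$ and $x,x'\in X$,
$$\|\nabla f_s(x)\|\le V_I,\qquad \|\nabla f_s(x)-\nabla f_s(x')\|\le V_I\|x-x'\|,$$
$$\|\nabla f_s(x)-\nabla f_{s'}(x)\|\le V_I\,(h|I|)^H.$$

**Definition 3 (Regular costs).** Let $\chi:X\to\mathbb R^q$ be continuous, with $\|\chi(x)\|\le B$ and $\|x-x'\|\le B\|\chi(x)-\chi(x')\|$. A random sequence of differentiable costs is $(h,H)$-regular if, for some such $\chi$ and every $t$, there are $\xi\sim\mathcal N(0,I_q)$ and a $\sigma$-field $\mathcal G$ independent of $\xi$ such that:

1. $f_t=\phi-\xi^\top\chi$ for a $\mathcal G$-measurable function $\phi$;
2. for every interval $I\ni t$ with $|I|\le1/h$, we have $V_I\le Y_I+B\|\xi\|$ for a $\mathcal G$-measurable $Y_I\ge 0$ with $\|Y_I\|_{\rm sg}\le B$.

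**Lemma 1.** *Under (A1)–(A2), the costs (1) are $(h,1/2)$-regular, with $q=p$ and a larger constant $B$.*

*Proof.* Put $\vartheta=\theta-\bar\theta$, $\xi=-\Sigma^{-1/2}\vartheta(t)$, $\chi=\Sigma^{1/2}g$ and $\phi=g^\top\bar\theta$. We have $\mathbb E[\vartheta(s)\mid\vartheta(t)]=F_s\vartheta(t)$, where $F_s=A^{s-t}$ for $s\ge t$ and $F_s=\Sigma(A^\top)^{t-s}\Sigma^{-1}$ for $s<t$. The residuals $\tilde\vartheta(s)=\vartheta(s)-F_s\vartheta(t)$ generate a $\sigma$-field $\mathcal G$ independent of $\xi$.

For $s\in I$, (A2) gives $\|F_s-I_p\|\lesssim h|I|$, so
$$\|\tilde\vartheta(s)-(\theta(s)-\theta(t))\|\lesssim h|I|\,\|\xi\|.\tag{5}$$
Summing (2) gives
$$\max_{s,s'\in I}\|\theta(s)-\theta(s')\|\le Bh\sum_{j\in I}\|\vartheta(j)\|+2\max_{s\in I}\Big\|\sum_{j\in I,\,j<s}w_p(j)\Big\|.\tag{6}$$
By Lévy's maximal inequality, the right side has sub-Gaussian norm $\lesssim\sqrt{h|I|}$. Hence the $\mathcal G$-measurable variable $Y=\max_{s\in I}\|\tilde\vartheta(s)\|/\sqrt{h|I|}$ has $\|Y\|_{\rm sg}\lesssim1$. Using (5) again, $\|\theta(s)-\theta(t)\|\lesssim(Y+\|\xi\|)\sqrt{h|I|}$. Since $g$ has bounded first and second derivatives, $V_I\lesssim1+Y+\|\xi\|$. ∎

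The next lemma shows that separated near-minimizers are rare. The subtraction of $1$ in part (a) is needed to control the cost of crossing barriers.

**Lemma 2 (Near-optimal sets).** *Let $\phi$ be continuous, let $\chi$ be as in Definition 3, and let $\xi\sim\mathcal N(0,2I_q)$. Let $X_\xi(\gamma)$ be the set where $\phi-\xi^\top\chi$ is within $\gamma$ of its minimum. The following hold for all $r,\gamma,u>0$, with constants depending only on $q$ and $B$.*

*(a) $\mathbb E\,[M_r(X_\xi(\gamma))-1]\lesssim(\gamma/r^2)(1+\gamma/r^2)^{q-1}$.*

*(b) There is a function $D_\xi(u)\ge0$, nondecreasing in $u$, such that $\mathbb E D_\xi(u)\lesssim u$ and $\operatorname{diam}X_\xi(\gamma)\le 2qB\gamma/u+D_\xi(u)$.*

*Proof.* The function $\psi(\xi)=\max_x\{\xi^\top\chi(x)-\phi(x)\}$ is convex and $B$-Lipschitz. Every $x\in X_\xi(\gamma)$ satisfies
$$\psi(\xi')\ge\psi(\xi)+\chi(x)^\top(\xi'-\xi)-\gamma\qquad\text{for all }\xi'.\tag{7}$$
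Let $\varphi$ be the density of $\xi$.

(a) Put $\tau=36q^2B^2\gamma/r^2$, and let $\Pi(y)$ minimize $\psi(\cdot)+\|\cdot-y\|^2/(2\tau)$. The map $\Pi$ is $1$-Lipschitz, and $(y-\Pi(y))/\tau$ is a subgradient of $\psi$ at $\Pi(y)$. In particular, $\|y-\Pi(y)\|\le\tau B$. Take $y=\xi+\tau\chi(x)$, and add the subgradient inequality, evaluated at $\xi$, to (7) with $\xi'=\Pi(y)$. This gives
$$\|\Pi(\xi+\tau\chi(x))-\xi\|^2\le\tau\gamma\qquad\text{for }x\in X_\xi(\gamma).\tag{8}$$
For an exact minimizer $x$, the same argument gives $\Pi(\xi+\tau\chi(x))=\xi$.

Let $\varrho=\tau r/(2B)$, so that $\sqrt{\tau\gamma}=\varrho/(3q)$. Let $\mathbb B$ be the ball of radius $\varrho(1+1/(3q))$ about the origin, and define
$$\mathcal V(\xi)=\operatorname{vol}\Pi^{-1}(\xi+\mathbb B)\,/\operatorname{vol}\mathbb B .$$
Since $\Pi$ is $1$-Lipschitz and takes the value $\xi$, we have $\mathcal V\ge1$.

Now take $M=M_r(X_\xi(\gamma))$ points $x_i\in X_\xi(\gamma)$ that are $r$-separated. The open balls of radius $\varrho$ about $\xi+\tau\chi(x_i)$ are disjoint, and by (8) $\Pi$ maps them into $\xi+\mathbb B$. Thus $\mathcal V\ge e^{-1/3}M\ge2M/3$. The two bounds on $\mathcal V$ give $M-1\le3(\mathcal V-1)$, both for $M=1$ and for $M\ge2$.

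Finally, by Fubini's theorem,
$$\mathbb E\mathcal V=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\int\varphi(\Pi(y)+w)\,dy\,dw\le\int\sup_{\|w\|\le\tau B}\varphi(y+w)\,dy .$$
The last integrand equals the value of $\varphi$ at radius $(\|y\|-\tau B)_+$. Polar coordinates bound its integral by $1+L\tau(1+\tau)^{q-1}$, which proves (a).

(b) With $\mathbf e_i$ the coordinate vectors, set
$$D_\xi(u)=\frac Bu\sum_{i=1}^q\big[\psi(\xi+u\mathbf e_i)+\psi(\xi-u\mathbf e_i)-2\psi(\xi)\big].$$
By convexity, $D_\xi$ is nonnegative and nondecreasing. For $x,x'\in X_\xi(\gamma)$, (7) shows that the $i$th bracket is at least $u|\chi_i(x)-\chi_i(x')|-2\gamma$. Summing over $i$ gives the diameter bound. The expectation of the bracket is a second difference of $\psi*\varphi$, and $|\partial_i^2(\psi*\varphi)|\le B\int|\partial_i\varphi|$. Hence $\mathbb ED_\xi(u)\lesssim u$. ∎

### B. Elimination over nested windows

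The algorithm has integer parameters $K\ge0$ and $m\ge1$ and a ratio $\lambda\in(1,4]$. Put $\delta_k=\lambda^{k-K}$ and $\delta=\delta_0$. For $0\le k\le K$, the *windows of level $k$* are the intervals $[j2^km,(j+1)2^km)$. A window of positive level has its two halves as children.

A window of level $k$ receives a compact region $U\subseteq X$ and a scale $\ell$, and its *tolerance* is $\gamma=\delta_k\ell$. At level $K$ we take $U=X$ and $\ell=1$.

The window then runs a *survey*, which is a finite list of queries determined by $(k,U,\ell)$. A survey has a mesh $\epsilon\in[0,\sqrt\gamma]$ and produces a continuous estimate $\hat f$ on a nonempty compact set $S\subseteq U$. When it is completed, we set
$$S'=\{z\in S:\hat f(z)\le\min_S\hat f+\gamma\},\qquad U'=U\cap\big(S'+[-\epsilon,\epsilon]^n\big).$$
Both children receive the region $U'$. Their scale is the smallest power of two
$$\ell'\ge\max\{\ell/8,\ \delta_{k-1},\ \operatorname{diam}U'\}.$$
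Thus $\max\{\delta_k,\operatorname{diam}U\}\le\ell\le1$ and $\ell/8\le\ell'\le\ell$. From parent to child, the tolerance falls by a factor between $\lambda$ and $32$.

**Schedule.** At time $t$, find the highest-level window containing $t$ whose survey is incomplete, and make its next query. If there is none, play a minimizer of $\hat f$ from the current level-$0$ window. Abandon any survey that is incomplete when its window ends. Break all ties by a fixed measurable rule.

A completed survey on a window $I$ has *error at most $e$* if, for every $s\in I$:

- **(E1)** $|\hat f(z)-\hat f(z')-f_s(z)+f_s(z')|\le e\gamma$ for all $z,z'\in S$;
- **(E2)** every $x\in U$ has some $z\in S$ with $|z-x|_\infty\le\epsilon$ and $f_s(z)\le f_s(x)+e\gamma$.

Both surveys below use measurements only through scalar averages over batches of queries, each batch being fixed before it starts. Given the costs and the past, the normalized noise of a completed batch is standard Gaussian. We may therefore draw these Gaussians in advance, one for each window and batch label, independently of the costs and of the objects in Definition 3. This does not change the joint law of costs and queries.

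We will show that each completed survey of level $k$ has error at most
$$e_I=\frac{L_0\,(V_I+W_I)}{2(k+1)},\qquad \|W_I\|_{\rm sg}\lesssim1,\tag{9}$$
where $L_0\ge1$ is a constant and $W_I\ge0$ depends only on these Gaussians. A survey can discard the true minimizer, and the next lemma accounts for this.

**Lemma 3 (Accuracy of elimination).** *Suppose that the costs are regular, $2^Km\le1/h$, and (9) holds. Fix $t$, and let subscript $k$ refer to the level-$k$ window $I_k\ni t$, with $\ell_k=0$ if it never receives a region. There is a random variable $\Gamma\ge2$ such that:*

*(i) $V_{I_k}\le(k+1)\Gamma$, and if the survey on $I_k$ is completed, then $\Delta_s\le\Gamma\gamma_k$ on $S_k'$ for all $s\in I_k$;*

*(ii) $\mathbb E[\Gamma\ell_k]\lesssim\delta_k$;*

*(iii) for all deterministic $r,\gamma>0$,*
$$\mathbb E\big[\Gamma\,\big(M_r(\{\Delta_t\le32\Gamma\gamma\})-1\big)\big]\lesssim(\gamma/r^2)(1+\gamma/r^2)^{q-1}.$$

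*Proof.* Put $Z_j=V_{I_j}+W_{I_j}$ and
$$\Gamma=2+\sum_{j=0}^K2^{-j}\exp(6L_0Z_j).$$

(i) The first claim follows from $\exp(6Z_k)\le2^k\Gamma$. Consider a completed survey with error at most $e$, and a time $s$ in its window. Let $x^\circ$ attain $\mu=\min_U\Delta_s$, let $z^\circ$ be the point that (E2) assigns to $x^\circ$, and let $\hat z$ minimize $\hat f$. Then (E1) and (E2) give
$$\max_{S'}\Delta_s\le\mu+(1+2e)\gamma,\qquad\Delta_s(\hat z)\le\mu+2e\gamma,\qquad \hat f(z^\circ)-\hat f(\hat z)\le2e\gamma .$$
If $2e\le1$, then $z^\circ\in S'$ and $x^\circ\in U'$. In every case $\hat z\in U'$. Hence $\min_{U'}\Delta_s\le\mu+2e\gamma\mathbf 1\{2e>1\}$.

Iterating from $\mu=0$ at level $K$ gives, for $s\in I_k$,
$$\max_{S_k'}\Delta_s\le\gamma_k\Big(2+\sum_{j\ge k}32^{\,j-k}\,2e_{I_j}\mathbf 1\{2e_{I_j}>1\}\Big).$$
If $2e_{I_j}>1$, then $j<L_0Z_j$. The $j$th summand is therefore at most $2^{-j}64^{L_0Z_j}L_0Z_j\le2^{-j}\exp(6L_0Z_j)$, which proves (i).

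For the other claims we separate $\Gamma$ from the vector $\xi$ of Definition 3. Define $\tilde\Gamma$ like $\Gamma$, with $Y_{I_j}$ in place of $V_{I_j}$. Then $\Gamma\le e^{L\|\xi\|}\tilde\Gamma$, and $(\phi,\tilde\Gamma)$ is independent of $\xi$. By Minkowski's inequality, each moment of $\tilde\Gamma$ is bounded uniformly in $K$.

Let $\Psi(\xi,u)\ge0$ be determined by $\phi$ and nondecreasing in $u$. Suppose that, for all $u\ge1$, its mean over $\xi\sim\mathcal N(0,2I_q)$ is at most $\alpha u^b$, with $\alpha,b$ deterministic. On the shell $i\le\|\xi\|<i+1$, the standard Gaussian density is at most $2^{q/2}e^{-i^2/4}$ times that of $\mathcal N(0,2I_q)$. Thus, for fixed $b$,
$$\mathbb E\,\Psi(\xi,\Gamma)\le\sum_{i\ge0}2^{q/2}e^{-i^2/4}\,\alpha\, e^{Lb(i+1)}\,\mathbb E\tilde\Gamma^b\lesssim\alpha.\tag{10}$$

(iii) Apply (10) and Lemma 2(a) to $\Psi(\xi,u)=u\,(M_r(X_\xi(32u\gamma))-1)$.

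(ii) If $I_k$ receives a region and $k<K$, then (i) gives
$$\operatorname{diam}U_k\le\operatorname{diam}X_\xi(\Gamma\gamma_{k+1})+2\sqrt{\gamma_{k+1}}.$$
Apply Lemma 2(b) with $u=64qB\Gamma\delta_{k+1}$, and use $2\sqrt{\gamma_{k+1}}\le\ell_{k+1}/32+32\delta_{k+1}$. Since $\ell_k\le\max\{\ell_{k+1}/8,\,2\delta_k,\,2\operatorname{diam}U_k\}$, we obtain
$$\ell_k\le\ell_{k+1}/8+64\delta_{k+1}+2D_\xi(64qB\Gamma\delta_{k+1}).$$
This also holds when $\ell_k=0$. Multiply by $\Gamma$, take expectations, and apply (10) to the last term. As $\delta_{k+1}\le4\delta_k$, the numbers $a_k=\mathbb E[\Gamma\ell_k]/\delta_k$ satisfy $a_k\le a_{k+1}/2+L$. Also $a_K=\mathbb E\Gamma\lesssim1$, so $a_k\lesssim1$ for all $k$. ∎

By (i) and (ii), playing a level-$0$ minimizer contributes at most
$$\delta\,\mathbb E[\Gamma\ell_0]\lesssim\delta^2\tag{11}$$
to the expected excess cost of each step. It remains to bound the cost of the surveys.

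### C. Computing cost differences without a model

The *path survey* integrates measured gradients along a tree. Take $\lambda=4$, let $K$ be the largest integer with $\delta=4^{-K}\ge h^{H/(3H+1)}$, and put $m=\delta^{-3}$. Then $hm\le\delta^{1/H}$, so $2^Km\le1/h$. A window $I$ of level $k$ satisfies
$$(h|I|)^H\le2^k\delta\le\delta_k/\beta,\qquad\beta:=k+1.\tag{12}$$
The survey has three steps.

1. Let $\epsilon$ be the largest power of two with $\epsilon^2\le\gamma/\beta$, and let $S=U\cap\epsilon\mathbb Z^n$.
2. Choose a root $z_0\in S$ and put $S_{2\ell}=\{z_0\}$. For $r=\ell,\ell/2,\dots,\epsilon$, extend $S_{2r}$ to a maximal $r$-separated subset $S_r$ of $S$. Join each $z\in S_r\setminus S_{2r}$ to a point $z^-\in S_{2r}$ with $|z-z^-|_\infty<2r$, and call this an edge of scale $r$. Note that $S_\epsilon=S$.
3. On an edge of scale $r$, query the points $z^-+(j/N_r)(z-z^-)$ for $0\le j<N_r$, where
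$$N_r=\big\lceil\beta^2\delta_k^{-2}(r/\ell)^{3/2}\big\rceil.$$
With $\bar y$ the average of these measurements, set $\hat f(z)=\hat f(z^-)+(z-z^-)^\top\bar y$, starting from $\hat f(z_0)=0$.

The parent's mesh lies between $\epsilon$ and $8\epsilon$. By induction, every region is a union of closed faces, of any dimension, of its grid $\epsilon\mathbb Z^n$. Since $\epsilon/\ell\ge\frac12\sqrt{\delta_k/\beta}$, the number inside the ceiling is at least $1/3$, so rounding increases it by at most a factor $4$.

**Lemma 4.** *If $R\preceq BI$, the path survey satisfies (9).*

*Proof.* Every $x\in U$ is a convex combination of the vertices of a grid face in $U$. Averaging the bound
$$f_s(z)\le f_s(x)+\nabla f_s(x)^\top(z-x)+V_In\epsilon^2/2$$
over these vertices gives (E2) with $e\lesssim V_I/\beta$.

Now fix $s\in I$ and an edge of scale $r$, and let $\zeta$ be its normalized noise. The estimate of $f_s(z)-f_s(z^-)$ has three errors:

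- drift, of size $\lesssim rV_I\delta_k/\beta$ by (12);
- quadrature error, of size $\lesssim V_Ir^2/N_r$;
- noise, of size $\lesssim r|\zeta|/\sqrt{N_r}$.

Since $\gamma\le1$, their sum is $\lesssim(\gamma/\beta)(r/\ell)^{1/4}(V_I+|\zeta|)$. There are at most $(2^i+1)^n$ edges of scale $2^{-i}\ell$; label their noises $\zeta_{i,j}$. A path to the root has at most one edge of each scale. Hence (E1) holds with $e\lesssim(V_I+W_I)/\beta$, where
$$W_I=\sum_{i\ge0}2^{-i/4}\max_{j\le(2^i+1)^n}|\zeta_{i,j}|.$$
The $i$th maximum has sub-Gaussian norm $\lesssim\sqrt{i+1}$, so $\|W_I\|_{\rm sg}\lesssim1$. ∎

**Theorem 1 (Global tracking without a model).** *Let the costs be $(h,H)$-regular and independent of the measurement noise, and let $R\preceq BI$. The elimination algorithm with path surveys, which uses only $n$, $h$ and $H$, satisfies*
$$J_T\le L\,h^{2H/(3H+1)}\qquad\text{for all }T\ge1/h,$$
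*where $L$ depends only on $n,q,B$. In particular, under (A1)–(A2), $J_T\lesssim h^{2/5}$.*

*Proof.* We first show that a survey of level $k$, completed or not, has expected total excess cost
$$\lesssim\beta^{\,n+q+3}/\delta_k.\tag{13}$$
For $k=K$, it makes $\lesssim\beta^{n/2+2}$ queries, each of excess cost at most $\sqrt nV_I$, so (13) holds.

For $k<K$, apply Lemma 3 at the first time $t$ of the window $I$. Each $z\in S$ is within $8\epsilon\le8\sqrt\gamma$ of the parent's set $S'$. On that set, $\Delta_s\le32\Gamma\gamma$ for all $s\in I$. Since $V_I\le\beta\Gamma$, it follows that $\Delta_s(z)\lesssim\beta\Gamma\sqrt\gamma$.

On an edge of scale $r$, the cost exceeds its larger endpoint value by $\lesssim V_Ir^2$. Each query on the edge therefore has excess cost $\lesssim\beta\Gamma(\sqrt\gamma+r^2)$.

Write $M_r=M_r(\{\Delta_t\le32\Gamma\gamma\})$. The set $S$ is covered by $M_r$ maximum-norm balls of radius $r+8\epsilon\le9r$, so $|S_r|\le19^nM_r$. The total excess cost of the survey is thus
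$$\lesssim\beta^3\delta_k^{-2}\,\Gamma\sum_{r}(r/\ell)^{3/2}(\sqrt\gamma+r^2)\,M_r,\tag{14}$$
where $r$ runs over the powers of two in $[\epsilon,\ell]$.

Split $M_r=1+(M_r-1)$. The first part of the sum is $\lesssim\sqrt\gamma+\ell^2\le2\ell$, and $\mathbb E[\Gamma\ell]\lesssim\delta_k$ by Lemma 3(ii).

For the second part, we bound the term for the random scale $\ell$ by the sum over all powers of two $\ell\in[\delta_k,1]$. For each such $\ell$, the numbers $\gamma$ and $\epsilon$ are deterministic and $\gamma/r^2\le4\beta$. Lemma 3(iii) gives
$$\begin{aligned}\sum_r(r/\ell)^{3/2}(\sqrt\gamma+r^2)\,\mathbb E[\Gamma(M_r-1)]&\lesssim\beta^{q-1}\big(\gamma^{3/2}\ell^{-3/2}\epsilon^{-1/2}+\gamma\big)\\&\lesssim\beta^q\,\delta_k\big((\delta_k/\ell)^{1/4}+\ell\big).\end{aligned}$$
Both terms sum geometrically over $\ell$, to a total $\lesssim\beta^q\delta_k$. Substituting the two parts into (14) proves (13).

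There is at most one survey of level $k$ every $2^km$ steps. By (11) and (13), the average expected excess cost over a window of level $K$ is
$$\lesssim\delta^2+\sum_{k=0}^K\frac{(k+1)^{n+q+3}}{2^km\cdot4^k\delta}\lesssim\delta^2+\frac1{m\delta}=2\delta^2 .$$
If $T\ge1/h$, then $[0,T)$ is covered by such windows of total length at most $2T$. Finally, $\delta<4h^{H/(3H+1)}$. The last assertion follows from Lemma 1. ∎

**Remark 1.** The exponent has a simple interpretation when $H=1/2$. Two wells are within $\delta$ in depth for a fraction $\delta$ of the time. Ignoring their order costs $\delta^2$ on average. Resolving it takes $\delta^{-2}$ barrier queries every $\delta^2/h$ steps, which costs $h/\delta^3$ on average. The two costs balance at $\delta=h^{1/5}$.

### D. Computing cost differences for transparent features

When (4) holds, barriers need not be queried.

**Theorem 2.** *Assume (A1)–(A2), and let $g$ be transparent. There is an algorithm using only $g$ and $h$ with $J_T\lesssim h^{1/2}$ for all $T\ge1/h$.*

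*Proof.* Run the elimination algorithm with $\lambda=2^{3/4}$. Let $K$ be the largest even integer with $\delta=2^{-3K/4}\ge h^{1/4}$, and put $m=\delta^{-2}$. Then $2^Km\le1/h$, and a level-$k$ window has $\sqrt{h|I|}\le2^{k/2}\delta=2^{-k/4}\delta_k$.

Use a survey with $S=U$ and $\epsilon=0$, so that (E2) is trivial. Among the rows of the matrices $C(x)$, $x\in U$, choose a basis $c_1,\dots,c_{p'}$ of their span with maximal volume (a barycentric spanner [17]). By Cramer's rule, every such row is a combination of the $c_i$ with coefficients in $[-1,1]$.

For each $i$, query $2^{-k}m$ times a point of $U$ at which $c_i$ is a row, and let $\bar y_i$ be the average of the corresponding measured coordinate. Let $\hat\theta$ be the least-norm solution of $c_i\hat\theta=\bar y_i$, $i\le p'$, and set $\hat f=g^\top\hat\theta$.

Let $W_I=\max_{i\le p}|\zeta_i|$, where $\zeta_i$ are the normalized noises. For $s\in I$ and $x\in U$,
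$$\|C(x)(\hat\theta-\theta(s))\|\lesssim(V_I+W_I)\,2^{-k/4}\delta_k .$$
By (4) and $\operatorname{diam}U\le\ell$, (E1) holds with $e\lesssim2^{-k/4}(V_I+W_I)$. This implies (9).

For $k<K$, every query lies in the parent's set $S'$. By Lemma 3, the survey has expected total excess cost at most $p2^{-k}m\,\mathbb E[\Gamma\gamma_{k+1}]\lesssim2^{-k}m\delta_k^2$. The final bound also holds for $k=K$, because $\delta_K=1$ and $\mathbb EV_I\lesssim1$. With (11), the average over a window of level $K$ is
$$\lesssim\delta^2+\sum_k4^{-k}\delta_k^2=\delta^2\Big(1+\sum_k2^{-k/2}\Big)\lesssim h^{1/2}.$$
We conclude as in Theorem 1. ∎

## IV. Lower bounds with known parameter dynamics

In this section the algorithm may know $g,A,Q,R$ and $\bar\theta$. The bounds hold for each model satisfying the assumptions, and "small $h$" means below a threshold depending on $g$ and $B$.

### A. A bound for all features

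**Theorem 3.** *Under (A1)–(A3) and for small $h$, every algorithm has $J_T\ge c\,h^{1/2}$ for all $T\ge1$.*

*Proof.* Choose a constant $c_0>0$ with $c_0C(x)C(x)^\top\preceq R$ on $X$. Suppose the algorithm sees $o(s)=\theta(s)+\sqrt{c_0}\,\zeta(s)$ for all $s<t$, including the infinite past, where the $\zeta(s)$ are independent standard Gaussian vectors. It can simulate (3) by adding independent noise to $C(x(s))o(s)$, so a lower bound in this setting suffices.

Let $\hat\theta$ be the conditional mean of $\theta(t)$ given these observations, and put $\psi(\theta)=-\min_Xf(\cdot,\theta)$. Then
$$\mathbb E\Delta_t(x(t))\ge\mathbb E\psi(\theta(t))-\mathbb E\psi(\hat\theta).$$
The prediction error covariance solves $P=A(P^{-1}+c_0^{-1}I)^{-1}A^\top+Q$. Its least eigenvalue $\nu$ satisfies
$$\nu\ge(1-Bh)^2\frac{c_0\nu}{c_0+\nu}+\frac hB,\qquad\text{so}\qquad\frac{\nu^2}{c_0}+2Bh\nu\ge\frac hB .$$
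Thus $\nu\ge c\sqrt h$. The Gaussian vector $\hat\theta$ therefore has covariance $\Sigma-P\preceq u^2\Sigma$ with $u=1-c\sqrt h$.

The function $F(u)=\mathbb E\psi(\bar\theta+u(\theta(t)-\bar\theta))$ is convex, and Jensen's inequality gives $\mathbb E\psi(\hat\theta)\le F(u)$. Hence
$$\mathbb E\Delta_t(x(t))\ge F(1)-F(u)\ge(1-u)(F(1)-F(0)).$$
Finally, $F(1)-F(0)\ge\mathbb E\psi(\bar\theta+B^{-1/2}\zeta(0))-\psi(\bar\theta)$. This is positive because $\psi$ is convex and not affine, and by continuity it is bounded below on $\|\bar\theta\|\le B$. ∎

### B. The cost of a hidden tie

Let $\theta^\circ$ be a hidden tie. Choose small, disjoint, closed convex neighborhoods of $a^\circ$ and $b^\circ$ in $X$, and then a small closed ball $\mathcal B$ about $\theta^\circ$. For $\theta\in\mathcal B$, on each neighborhood, either $f(\cdot,\theta)$ is uniformly strongly convex or its partial derivatives keep their signs and stay away from zero. It therefore has unique minimizers $a=a(\theta)$ and $b=b(\theta)$ on the two neighborhoods. They are continuous in $\theta$ and have uniform quadratic growth. Outside the neighborhoods, the cost exceeds its minimum by a fixed amount.

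With $\rho(x)=\min\{\|x-a\|,\|x-b\|\}$, we conclude that
$$f(x,\theta)\ge\min\{f(a,\theta),f(b,\theta)\}+c\,\rho(x)^2\qquad(x\in X,\ \theta\in\mathcal B).\tag{15}$$
After shrinking $\mathcal B$, the rank condition gives a continuous $v=v(\theta)$ with
$$C(a)v=C(b)v=0,\qquad(g(a)-g(b))^\top v=1,\qquad\|v\|\lesssim1.\tag{16}$$
The depth difference $G(\theta)=f(a,\theta)-f(b,\theta)$ vanishes at $\theta^\circ$. By the envelope theorem, it has the continuous nonzero gradient $g(a)-g(b)$. Consequently, for small $\delta$,
$$E_\delta=\{\theta\in\mathcal B:|G(\theta)|\le\delta\}\quad\text{has volume at least }c\delta.\tag{17}$$

**Lemma 5 (Two parameter paths).** *Assume (A1) and $R\succeq B^{-1}I$, and fix $\kappa\ge0$. There are $\Lambda,c>0$ such that the following holds for small $\delta$ and $m=\lceil\delta^{-3}\rceil$. Let $\theta\in E_\delta$, let $\omega(1),\dots,\omega(2m)$ be a deterministic path within $\kappa\delta$ of $\theta$, and put*
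$$u(j)=\Lambda\delta\min\{j/m,1\}\,v(\theta).$$
*For any algorithm, let $\mathcal R(\omega)$ be its expected total excess cost on the parameter path $\omega$. Then*
$$\mathcal R(\omega+u)+\mathcal R(\omega-u)\ge c\,m\delta.$$

*Proof.* Let $L_g=\max_{x,x'}\|g(x)-g(x')\|$ and $\Lambda=\kappa L_g+2$. By (16) and Taylor's theorem, $\|C(x)v\|\lesssim\rho(x)$, and $g(x)^\top v$ is within $L\rho(x)^2$ of its value at the nearer of $a$ and $b$.

Let $\mathcal A=\{x:\|x-a\|\le\|x-b\|\}$. For $j>m$ and $x\in\mathcal A$, comparison with $b$ and (15) show that the excess cost of $x$ under $\omega+u$ is at least
$$c\rho(x)^2-\delta-\kappa L_g\delta+\Lambda\delta(1-L\rho(x)^2)\ge\delta,$$
provided $\delta$ is small. In the same way, for $j>m$, every $x\notin\mathcal A$ has excess cost at least $\delta$ under $\omega-u$. Moreover, at every time and every $x$, the excess cost under $\omega+u$ is at least $c\rho(x)^2-L\delta$.

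Let $\mathbb P^\pm$ be the laws of the queries and measurements under $\omega\pm u$. The chain rule for relative entropy gives
$$\begin{aligned}\mathrm{KL}(\mathbb P^+\|\mathbb P^-)&=2\sum_j\mathbb E^+\|R^{-1/2}C(x(j))u(j)\|^2\\&\lesssim\delta^2\sum_j\mathbb E^+\rho(x(j))^2\lesssim\delta^2\big(\mathcal R(\omega+u)+m\delta\big).\end{aligned}$$
If $\mathcal R(\omega+u)\ge m\delta$, we are done. Otherwise $\mathrm{KL}\lesssim m\delta^3\le2$. The Bretagnolle–Huber inequality [18, Theorem 14.2] states that $\mathbb P^+(E)+\mathbb P^-(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Apply it to $E=\{x(j)\in\mathcal A\}$ and sum over $m<j\le2m$. ∎

**Theorem 4 (Optimality of the exponent $2/5$).** *Assume (A1)–(A3), and suppose that $g$ has a hidden tie. For small $h$, every algorithm has*
$$J_T\ge c\,h^{2/5}\qquad\text{for all }T\ge1/h.$$

*Proof.* Put $\delta=h^{1/5}$ and $m=\lceil\delta^{-3}\rceil$, so that $\delta^2\le hm\le2\delta^2$. Fix $s$, condition on the whole history through time $s$, and suppose $\theta(s)=\theta\in E_\delta$. Let $\omega(j)=\theta(s+j)$ for $1\le j\le2m$.

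Conditional expectations in (6) give $\mathbb E\max_j\|\omega(j)-\theta\|\lesssim\sqrt{hm}\lesssim\delta$. Choose a constant $\kappa$ such that this maximum is at most $\kappa\delta$ with probability at least $3/4$. Take $u$ from Lemma 5, with $u(0)=0$.

Adding $u$ to the path shifts its innovations by $u(j)-Au(j-1)$, which has norm $\lesssim\delta/m+h\delta\lesssim\delta/m$. By (A3),
$$\alpha^2:=\sum_{j=1}^{2m}\|Q^{-1/2}(u(j)-Au(j-1))\|^2\lesssim\frac{\delta^2}{hm}\le1 .$$
Translating the Gaussian innovations gives, for both signs,
$$\mathbb E\mathcal R(\omega)=\mathbb E\big[\mathcal R(\omega\pm u)\,e^{\mp\eta-\alpha^2/2}\big],$$
where $\eta\sim\mathcal N(0,\alpha^2)$ is a linear function of the innovations. With probability at least $1/2$, both $|\eta|\le2\alpha$ and $\max_j\|\omega(j)-\theta\|\le\kappa\delta$. Adding the two identities and applying Lemma 5 on this event yields $\mathbb E\mathcal R(\omega)\ge cm\delta$.

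By (A2), the stationary density is bounded below on $\mathcal B$, so (17) gives $\mathbb P(\theta(s)\in E_\delta)\ge c\delta$. Every block $s+1,\dots,s+2m$ therefore has expected total excess cost at least $cm\delta^2$. For small $h$ and $T\ge1/h$, the horizon contains at least $T/(4m)$ disjoint blocks. Hence $J_T\ge c\delta^2$. ∎

## V. Examples and Comparisons

### A. Polynomial costs

**Corollary 1.** *Let $g$ list all monomials in $n$ variables of degrees $1,\dots,d$, and assume (A2)–(A3). For small $h$ and $T\ge1/h$, the infimum of $J_T$ over all algorithms is*
$$\Theta(h^{1/2})\ \text{ if }d\le2,\qquad\Theta(h^{2/5})\ \text{ if }d\ge3.$$
*Both rates are attained without knowledge of $A,Q,R$ or $\bar\theta$.*

*Proof.* The linear monomials give (A1). If $d\le2$, the trapezoid rule is exact:
$$(g(x)-g(x'))^\top v=\tfrac12(x-x')^\top(C(x)+C(x'))v.$$
Thus $g$ is transparent, and Theorems 2 and 3 apply.

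Let $d\ge3$ and $s(x)=\frac1n\sum_ix_i$. The polynomial $s(1-s)$ is minimized exactly at the vertices $a=\mathbf 0$ and $b=\mathbf 1$, where its partial derivatives are $\pm1/n$. For any $\alpha,\alpha'\in\mathbb R^n$ and $\tau\in\mathbb R$, the cubic
$$(1-s)^2\alpha^\top(x-a)+s^2\alpha'^\top(x-b)+\tau(3s^2-2s^3)$$
has gradients $\alpha,\alpha'$ and values $0,\tau$ at $a,b$. This proves the rank condition, so $s(1-s)$ is a hidden tie. Theorems 1 and 4 apply. ∎

The quadratic tracking example of [1], restricted to a cube and under (A2)–(A3), thus has optimal rate $h^{1/2}$ even though its Hessian is sometimes indefinite. Nonconvexity alone does not cause the slower rate. Nor does the slower rate require boundary minimizers: for $d\ge4$ and distinct interior points $a,b$, the same interpolation shows that $\|x-a\|^2\|x-b\|^2$, less its constant term, is a hidden tie.

### B. Nonparametric costs and other drift exponents

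Let $\tilde f_t$ be any deterministic costs with uniformly bounded and uniformly Lipschitz gradients, satisfying
$$\|\nabla\tilde f_t(x)-\nabla\tilde f_s(x)\|\lesssim(h|t-s|)^H.$$
Draw one vector $\xi\sim\mathcal N(0,I_n)$ and fix $\sigma>0$. The costs $f_t(x)=\tilde f_t(x)-\sigma\xi^\top x$ are $(h,H)$-regular, with $B$ depending on $\sigma$. By Theorem 1, their global minimum can be tracked with excess cost $O(h^{2H/(3H+1)})$, regardless of the number of wells. For Lipschitz drift this is $O(h^{1/2})$.

The exponent in Theorem 1 cannot be improved over the class of regular costs.

**Corollary 2.** *Let $R=I_n$ and $H\in(0,1]$. For small $h$ there is an $(h,H)$-regular sequence, with $q$ and $B$ depending only on $n$, on which every algorithm has $J_T\ge c\,h^{2H/(3H+1)}$ for all $T\ge1/h$.*

*Proof.* Use the cubic features and the hidden tie $\theta^\circ$ of Corollary 1. Its minimizers are vertices, so $a$, $b$ and $v$ can be taken constant on $\mathcal B$. Put $\delta=h^{H/(3H+1)}$ and $m=\lceil\delta^{-3}\rceil$, and take $\Lambda$ from Lemma 5 with $\kappa=0$. With independent uniform signs $\sigma_i$ and an independent $\xi\sim\mathcal N(0,I_p)$, set
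$$\theta(3mi+j)=\theta^\circ-\xi+\sigma_i\Lambda\delta\min\{j/m,\,1,\,3-j/m\}\,v,\qquad0\le j<3m.$$
Since $(hm)^H\ge\delta$, the variation of $\theta$ over an interval $I$ is $\lesssim\delta\min\{1,|I|/m\}\le(h|I|)^H$. The costs are therefore regular, with $\chi=g$ and $\mathcal G$ generated by the signs.

By (17), $\theta^\circ-\xi\in E_\delta$ with probability at least $c\delta$. Conditionally on such a $\xi$ and on the preceding blocks, Lemma 5 shows that each block has expected total excess cost at least $cm\delta$. Summing over blocks gives $J_T\ge c\delta^2$. ∎

**Remark 2 (Scope).** Our constants are not optimized. Those in Theorem 1 grow at least exponentially with $n$ and rapidly with $B$. The constant in Theorem 4 contains the stationary density near the tie, so it is small when the convexity margin of [1] is large. We also measure at every step and bound excess cost, whereas [1] bounds the distance to the minimizer after measurements stop.

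## VI. Conclusion

For smooth nondegenerate features and diffusive stationary Gaussian parameters, the global minimum on a cube can be tracked from noisy gradients with excess cost $O(h^{2/5})$, without a model. Under nondegenerate noise, a hidden tie makes this rate optimal even with a known model, while transparent features have optimal rate $h^{1/2}$. The two cases cover the full polynomial family of each degree, but not every feature map. For the remaining maps satisfying (A1), we have shown only that the optimal cost lies between $ch^{1/2}$ and $Lh^{2/5}$. Classifying them, and finding the sharp dependence on the dimension, remain open.
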